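# The Possible Small-Share Limits of Pass-Through in Mixed Logit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koh (2026) computes small-share limits of the multiproduct Bertrand pass-through matrix for particular demand models. Lognormal price sensitivity gives the identity, while gamma price sensitivity and nested logit can preserve interaction. This paper asks what other limits mixed logit can produce. Suppose tastes have a uniformly bounded exponential moment of order above one, conditional on the price coefficient. If pass-through converges to a nonsingular matrix along even one ray of rising prices, the limit is either the identity or the limit of a gamma model with independent tastes. The distribution of the positive price coefficient is unrestricted, and its negative moments select both the case and the gamma shape. When only that coefficient is random and there are at least two products, I characterize exactly when markup derivatives converge on every ray. A second classification lets the outside option improve, with price coefficients in a compact positive interval and tastes unrestricted. Every nonsingular limit with convergent prices and markups and nonvanishing conditional shares then has a random-coefficient nested-logit form. The exponential moments of tastes determine its nesting parameter.

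## 1. Introduction

Products in differentiated markets often have small shares, and it is tempting to predict their price responses one product at a time. Koh (2026) examines this shortcut by computing the pass-through matrix as shares vanish. In mixed logit, the answer depends on the distribution of price sensitivity. As all prices rise in proportion, lognormal mixing sends the matrix to the identity. Gamma mixing gives a limit that depends on relative prices and can retain cross-product effects. Nested logit supplies another interacting limit when the outside option becomes dominant.

These calculations leave open how representative the examples are. Mixed logit can approximate general random utility models (McFadden and Train, 2000), and its mixing distribution is an infinite-dimensional object. One might therefore expect each new distribution to bring a new limiting matrix. Which matrices can occur?

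This paper shows that, in two standard experiments, the examples already display every possible form. The first experiment raises prices along a ray. The price coefficient $\alpha>0$ may have any distribution. Tastes may be random and correlated with $\alpha$, subject to a conditional exponential-moment bound, and ownership is arbitrary. Define
$$
r=\sup\{a\ge0:\mathbb E\,\alpha^{-a}<\infty\}.
$$
If pass-through has a nonsingular limit along a single ray, the limit is the identity when $r=\infty$. Otherwise it is the limit generated by gamma mixing with shape $r$ and independent tastes. No density or regular tail is assumed.

The classification determines when products decouple. For $1<r<\infty$, a monopolist's limiting matrix is $\frac r{r-1}I$, as under CES. Competition changes this conclusion. With two firms pricing at Nash equilibria, a nonsingular limit has no cross-firm effects only if it is the identity. I also settle when a limit exists in the model Koh studies, where only $\alpha$ is random. With at least two products, markup derivatives converge on every ray exactly when the distribution of $\alpha$ is regularly varying at zero with positive index, or its relative dispersion among high-price buyers vanishes. Otherwise they converge on almost no ray.

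The second experiment improves the outside option. Here $\alpha$ lies in a compact positive interval and tastes are unrestricted. Along paths with convergent prices and markups and nonvanishing conditional shares, every nonsingular limit has a random-coefficient nested-logit form with one nesting parameter. That parameter is zero exactly when the highest taste has exponential moments of all orders in $(0,1)$.

Both classifications rest on one observation. Pass-through is a nonlinear function of demand, but the statement that demand produces *given* markups and a *given* pass-through matrix is linear in demand. The statement therefore survives averaging along the path. A suitable average removes the shape of the tail and leaves only its moment index.

### 1.1 Related Literature

The closest work is Koh (2026, Section 5 and Appendix B), which builds on the link between curvature and incidence in Bulow and Pfleiderer (1983) and Weyl and Fabinger (2013). The two experiments, the gamma integral, the lognormal limit, and the nested-logit matrix are taken from that paper. Its mixed-logit results treat two parametric distributions with nonrandom tastes. The results here go in the opposite direction, from convergence to the form of the limit.

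Miravete, Seim, and Thurk (2023) study how mixing distributions shape curvature. Goldszmidt et al. (2026) use exponential tilting to show that mixed-logit own-price elasticities are restricted when individual choice probabilities are small, and they stress that small aggregate shares do not ensure this. The interacting limits below describe pricing when buyers' choice probabilities do not become small. Gabaix et al. (2016) relate markups to taste tails as the number of firms grows. Cardell (1997) represents nested logit using a specially distributed group-level error. Section 4 shows that, in the limit, an arbitrary random intercept leads to the same form.

Mathematically, the results are of Mercerian type. Drasin and Shea (1976) and Bingham and Inoue (2000) deduce regular variation from convergent ratios involving integral transforms, under conditions on the kernels. My averaging weights adapt the Pólya-peak idea from that literature; see Bingham, Goldie, and Teugels (1987, Chapters 2 and 5). Balkema, Klüppelberg, and Resnick (1999) show that the nondegenerate limit laws of exponential families are normal or gamma, a scalar antecedent of the dichotomy in Section 3. The beta law in the proof of Proposition 4 is the one familiar from the Dynkin–Lamperti theorem.

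Section 2 sets up the pricing system. Sections 3 and 4 treat the two experiments, and Section 5 concludes. Proofs are in the appendix.

## 2. Setup

### 2.1 Model

There are $J$ products with constant marginal costs, partitioned among firms. Set $\Omega_{jl}=1$ if $j$ and $l$ have the same owner and $\Omega_{jl}=0$ otherwise. A consumer has price coefficient $\alpha>0$ and tastes $v\in\mathbb R^J$. Demand is
$$
q_j(p)=\mathbb E\,s_j(v-\alpha p),\qquad s_j(x)=\frac{e^{x_j}}{1+\sum_ke^{x_k}},\qquad s_0=1-\sum_js_j .
$$
Write $q_{j,k}$ and $q_{j,kl}$ for price derivatives and $\|\cdot\|$ for the maximum norm. Since $s$ is a gradient, these derivatives are symmetric in all their indices. The assumptions in each section justify differentiation under the expectation.

### 2.2 Markups and Pass-Through

For a demand system $d$ with symmetric derivatives, the first-order conditions for the markups $m=p-c$ are
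$$
d_j+\sum_l\Omega_{jl}\,m_l\,d_{j,l}=0. \tag{1}
$$
Let $\Delta=[\Omega_{jl}d_{j,l}]$. Where $\Delta$ is nonsingular, (1) defines a markup function $m^d(p)$. Its Jacobian $L^d=\partial m^d/\partial p^\top$ is the unique solution of
$$
d_{j,k}+\sum_l\Omega_{jl}\bigl(L_{lk}\,d_{j,l}+m_l\,d_{j,kl}\bigr)=0. \tag{2}
$$
The costs that support $p$ are $p-m^d(p)$, so the pass-through matrix, when it exists, is
$$
\Psi=(I-L^d)^{-1}.
$$
I omit the superscript when $d=q$. For fixed $(m,L)$, equations (1)–(2) are linear in $d$.

In mixed logit, $q_{j,l}>0$ for $l\ne j$ and $-\sum_lq_{j,l}=\mathbb E[\alpha s_js_0]>0$. Hence $-\Delta$ is strictly diagonally dominant, its inverse is nonnegative with positive diagonal, and markups are positive.

Pass-through converges to a nonsingular matrix exactly when $L$ converges to some $L^*$ with $I-L^*$ nonsingular. I therefore state the results for $L$. They apply to all solutions of the first-order conditions, including all interior Nash equilibria. Limits are finite and are taken as the path parameter tends to infinity through all real values.

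## 3. Limits Along a Price Ray

Fix $p\in\mathbb R^J_{++}$ and consider prices $\lambda p$ as $\lambda\to\infty$, with costs adjusting to support them.

**Assumption 1.** For some $\epsilon\in(0,1]$ and $B<\infty$, $\;\mathbb E\bigl[e^{(1+\epsilon)\|v\|}\mid\alpha\bigr]\le B$ almost surely.

The assumption places no restriction on the distribution of $\alpha$. It covers bounded tastes with arbitrary dependence on $\alpha$, and conditionally normal tastes with bounded mean and covariance. It excludes jointly normal $(\log\alpha,v)$ with nonzero correlation. Remark 1 shows that the exponent cannot be lowered to any number below one.

### 3.1 Classification of the Limits

For $0<r<\infty$ and a taste distribution $G$ with $\int e^{(1+\epsilon)\|v\|}\,dG<\infty$, define
$$
H_j(p)=\int\!\!\int_0^\infty z^{r-1}s_j(v-zp)\,dz\,G(dv). \tag{3}
$$
This demand system is homogeneous of degree $-r$. For degenerate $G$ it is Koh's gamma integral. More generally, $L^H(p)$ is the ray limit when $\alpha$ is gamma with shape $r$ and $v\sim G$ is independent of it (Proposition 3).

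**Proposition 1 (Identity or gamma).** *Let Assumption 1 hold and let $r=\sup\{a\ge0:\mathbb E\,\alpha^{-a}<\infty\}$. The following hold for every ownership structure and every $p\in\mathbb R^J_{++}$.*

*(i) If $r=0$, then $L(\lambda p)$ does not converge.*

*(ii) If $r=\infty$ and $L(\lambda p)$ converges, its limit is zero, so $\Psi(\lambda p)\to I$.*

*(iii) If $0<r<\infty$ and $L(\lambda p)$ converges, then*
$$
L(\lambda p)\to L^H(p),\qquad m(\lambda p)/\lambda\to m^H(p).
$$
*The distribution $G$ in (3) can be chosen once for all rays and ownership structures. If $v$ is independent of $\alpha$, it is the distribution of $v$.*

*(iv) In case (iii), suppose also that $\lambda p$ is a Nash equilibrium over positive prices for all large $\lambda$. Then $r\ge1$, and $p$ is a Nash equilibrium for demand $H$ and costs $p-m^H(p)$.*

*Proof.* See Appendix A.2.

Thus, given independent tastes, two distributions of price sensitivity with the same index $r$ cannot produce different limits on any ray.

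### 3.2 Ownership and Surviving Interactions

Call an entry $(j,k)$ *cross-firm* if $\Omega_{jk}=0$. A pass-through matrix has a nonzero cross-firm entry exactly when the corresponding $L$ does.

**Proposition 2 (Interactions in the gamma limit).** *Let $H$ be given by (3).*

*(i) Under monopoly, $m^H(p)=p/r$ and $L^H=I/r$. With two or more firms, $m_j^H(p)<p_j/r$ for every $j$.*

*(ii) With exactly two firms and $r\ge1$, $L^H(p)$ has a nonzero cross-firm entry at every $p$.*

*(iii) With two or more firms and $G$ of bounded support, for almost every $p$ each firm's rows of $L^H(p)$ contain a nonzero cross-firm entry.*

*Proof.* See Appendix A.3.

Propositions 1 and 2(ii) together give a test for decoupling.

**Corollary 1 (Duopoly).** *Let Assumption 1 hold with two firms, each owning any number of products. Suppose $\lambda p$ is a Nash equilibrium for all large $\lambda$ and $\Psi(\lambda p)$ converges to a nonsingular $\Psi^*$. The following are equivalent: all cross-firm entries of $\Psi^*$ vanish; $\Psi^*=I$; every negative moment of $\alpha$ is finite.*

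In particular, such a duopoly cannot reproduce the CES limit, which is diagonal with entries above one.

### 3.3 Existence of the Limit

Let $F(a)=\Pr(\alpha\le a)$, and define
$$
M_n(x)=\mathbb E[\alpha^ne^{-\alpha x}],\qquad h=\frac{M_0}{M_1},\qquad h'=\frac{M_0M_2}{M_1^2}-1\ge0 .
$$
The derivative $h'(x)$ is the squared coefficient of variation of $\alpha$ when consumers are weighted by $e^{-\alpha x}$. Consider two conditions.

- **(A)** $F$ is regularly varying at zero: for some $r\in(0,\infty)$ and every $x>0$, $F(ax)/F(a)\to x^r$ as $a\downarrow0$.
- **(B)** $h'(x)\to0$ as $x\to\infty$.

The exponent in (A) equals the moment index $r$, and (B) implies $r=\infty$.

**Proposition 3 (Existence).**

*(i) Let Assumption 1 hold with $v$ independent of $\alpha$. Under (A) or (B), $L(\lambda p)$ converges on every ray and for every ownership structure. If $r=\infty$, convergence on one ray implies (B).*

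*(ii) Let $J\ge2$ and let $v=\delta$ be nonrandom. If, for some ownership structure, $L(\lambda p)$ converges for a set of $p$ of positive Lebesgue measure, then (A) or (B) holds.*

*Proof.* See Appendix A.4.

For example, if $\Pr(\alpha=2^{-n})\propto4^{-n}$ for $n\ge0$, then $r=2$ but neither condition holds. In the setting of part (ii), $L$ then converges on almost no ray. Table 1 lists common specifications for which the limit exists.

**Table 1. Ray limits with independent tastes satisfying Assumption 1**

| Distribution of $\alpha$ | Condition | $r$ | Limit of $L$ |
|---|---|---|---|
| Bounded away from zero | (B) | $\infty$ | $0$ |
| Lognormal | (B) | $\infty$ | $0$ |
| Gamma or Weibull with shape $a$ | (A) | $a$ | $L^H(p)$ |
| Uniform on $(0,b)$, or normal truncated at zero | (A) | $1$ | $L^H(p)$ |
| Symmetric triangular on $(0,b)$ | (A) | $2$ | $L^H(p)$ |
| $\bar\alpha/\text{income}$, with Pareto income tail of exponent $a$ | (A) | $a$ | $L^H(p)$ |

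*Notes:* In the first row, $M_n/M_0$ tends to the $n$th power of the lowest point of the support. Koh (2026) verifies (B) for the lognormal. The last row uses the price specification of Berry, Levinsohn, and Pakes (1999).

## 4. Limits as the Outside Option Improves

Now give the outside option utility $t\to\infty$, so that
$$
q^t_j(p)=\mathbb E\,s_j(v-\alpha p-t\mathbf 1).
$$
Drop Assumption 1, and suppose only that $0<\underline\alpha\le\alpha\le\overline\alpha<\infty$. Define
$$
\gamma=\sup\{a\in[0,1]:\mathbb E\,e^{a\max_jv_j}<\infty\},\qquad\sigma=1-\gamma .
$$
Let $\Theta$ be the compact set of pairs $(\alpha,y)$ with $\alpha\in[\underline\alpha,\overline\alpha]$ and $y$ in the unit simplex of $\mathbb R^J$. For a distribution $G$ on $\Theta$, set
$$
N_j(p)=\int\frac{y_je^{-\alpha p_j}}{\bigl(\sum_ky_ke^{-\alpha p_k}\bigr)^{\sigma}}\,G(d\alpha,dy). \tag{4}
$$
For $\sigma<1$, the integrand is the vanishing-share form of nested logit with one inside nest, nesting parameter $\sigma$, and price coefficient $(1-\sigma)\alpha$. The endpoint $\sigma=1$ is logit without an outside good.

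**Proposition 4 (Nested-logit form).** *There is a distribution $G$ on $\Theta$, depending only on the distribution of $(\alpha,v)$, with the following property. Fix any ownership structure and any path $p(t)\to p^*$. Suppose that, under $q^t$ at $p(t)$, markups converge to $m^*$, their Jacobians converge to $L^*$, and each conditional share $q_j^t/\sum_kq_k^t$ stays bounded away from zero. Then*
$$
m^*=m^N(p^*),\qquad L^*=L^N(p^*).
$$

*Proof.* See Appendix A.5.

When costs are fixed, convergence of prices already implies convergence of markups.

**Corollary 2 (A tail threshold).** *Under the hypotheses of Proposition 4:*

*(i) If $\gamma=1$, then $L^*$ is diagonal and nonnegative. If $\alpha$ is also nonrandom, pass-through converges to the identity.*

*(ii) Let $\alpha$ be nonrandom and $v_j=\delta_j+\eta$, where the intercept $\eta$ has any distribution. Let $z_k$ be the limiting conditional shares and $S_f$ their sum over firm $f$. Then, for $j$ owned by $f$,*
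$$
L^*_{jk}=-\frac{\sigma z_k(\Omega_{jk}-S_f)}{(1-\sigma S_f)^2}. \tag{5}
$$
*With two or more firms, pass-through converges to the identity if and only if $\gamma=1$.*

*Proof.* See Appendix A.6.

Equation (5) is Koh's limiting nested-logit matrix. For $\gamma>0$, his group-average formula and its spillover signs (Koh, 2026, Corollary 1) therefore apply to every convergent random-intercept model.

**Remark 1 (Attainment and sharpness).** Every system (4) with $0<\sigma<1$ and positive demands occurs as a limit. Draw $(\alpha,y)$ from $G$, draw $\eta$ independently from the exponential distribution with rate $\gamma$, and set $e^{v_j}=1+y_je^\eta$. After substituting $u=t-\eta$, the integrands of $e^{\gamma t}q^t$ and its first two price derivatives are bounded by a multiple of $e^{\gamma u}\min\{1,e^{-u}\}$. By dominated convergence and identity (12) below, $e^{\gamma t}q^t$ tends to a positive multiple of $N$, together with these derivatives.

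Now take $G$ degenerate with every $y_j>0$, and two firms. Raising prices along the ray $p=\mathbf 1$ is then the same as improving the outside option, so $L(\lambda\mathbf 1)$ has the nonzero limit (5). Yet $r=\infty$, and $\mathbb E\,e^{a\|v\|}<\infty$ for all $a<\gamma$. Since $\gamma<1$ is arbitrary, Proposition 1 fails if the exponent in Assumption 1 is replaced by any number below one.

## 5. Conclusion

With thin-tailed tastes, the distribution of price sensitivity allows two kinds of nonsingular pass-through limit along a ray: the identity and the gamma family. When the outside option improves, the limits covered by Proposition 4 have nested-logit form. In each experiment a moment index selects the case, so choosing a distribution's tail also chooses a limiting model of incidence.

The results hold the number of products fixed. They do not establish existence of Nash equilibrium or rates of convergence. How small shares must be before the limits are accurate remains a separate question.

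## Appendix A. Proofs

The letter $C$ denotes a positive constant that may change between lines. The notation $f\asymp g$ means that $f/g$ is bounded above and away from zero. Derivatives of $s_j$ of order at most two are bounded in absolute value by $Cs_j$. Those involving $x_k$ with $k\ne j$ are bounded by $Cs_js_k$.

### A.1 Two Preliminary Lemmas

**Lemma 1 (Averaging weights).** *Let $\xi$ be a real random variable with $r=\sup\{a\ge0:\mathbb E\,e^{a\xi}<\infty\}<\infty$. There are positive continuous functions $w_n$ on $\mathbb R$ such that*
$$
\mathbb E\,w_n(\xi)=1,\qquad w_n(t)\le\frac{e^{(r+1/n)t}}n,\qquad e^{ru-|u|/n}\le\frac{w_n(t+u)}{w_n(t)}\le e^{ru+|u|/n}. \tag{6}
$$

*Proof.* Consider $\min\{e^{(r+1/n)t},\,Te^{(r-1/n)t}\}$ for $T>0$. Its logarithm has slopes $r\pm1/n$, which gives the ratio bounds. Its expectation at $t=\xi$ is finite: use the definition of $r$ if $r\ge1/n$, and boundedness of the function otherwise. As $T\to\infty$, the expectation increases to $\mathbb E\,e^{(r+1/n)\xi}=\infty$. Choose $T$ so that the expectation is at least $n$, and divide by it. ∎

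**Lemma 2 (Markups and decoupling).** *Let Assumption 1 hold.*

*(i) $\|m(p)\|\asymp h(\|p\|)$ on $\mathbb R^J_{++}$.*

*(ii) Suppose $h(x)=o(x)$, and let $\kappa_j=q_jq_{j,jj}/q_{j,j}^2$. Along every ray,*
$$
(I+o(1))\,L=\operatorname{diag}\bigl((1+o(1))\kappa_j-1\bigr)+o(1). \tag{7}
$$
*If also $v$ is independent of $\alpha$, then $\kappa_j(\lambda p)\sim1+h'(\lambda p_j)$.*

*Proof.* We have $s_j\le e^{\|v\|-\alpha p_j}$ and
$$
s_js_k\le s_js_k^\epsilon\le e^{(1+\epsilon)\|v\|-\alpha(p_j+\epsilon p_k)}.
$$
By Markov's inequality, there is a $K$ with $\Pr(\|v\|\le K\mid\alpha)\ge1/2$. On that event, $s_js_0\ge e^{-\alpha p_j}/C$. Therefore, uniformly in $p$ and for $k\ne j$,
$$
\begin{gathered}
q_j\asymp M_0(p_j),\qquad -q_{j,j}\asymp-\sum_lq_{j,l}\asymp M_1(p_j),\\
q_{j,k}\le CM_1(p_j+\epsilon p_k),\qquad|q_{j,kl}|\le CM_2(p_j+\epsilon p_k).
\end{gathered}\tag{8}
$$

*Part (i).* Equation (1) gives $q_j\le-m_jq_{j,j}$, so $m_j\ge h(p_j)/C$ for every $j$. For the product with the largest markup, it gives $q_j\ge-m_j\sum_lq_{j,l}$, so $m_j\le Ch(p_j)$. Since $h$ is nondecreasing, the claim follows.

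*Part (ii).* Fix $b>1$. By Cauchy–Schwarz, each ratio $M_{n+1}/M_n$ is nonincreasing, so
$$
\frac{M_n(bx)}{M_n(x)}\le\frac{M_0(bx)}{M_0(x)}=\exp\Bigl(-\int_x^{bx}\frac{dy}{h(y)}\Bigr)\to0 .
$$
Also $xM_{n+1}(bx)\le CM_n(b'x)$ for $1<b'<b$, because $\alpha xe^{-(b-b')\alpha x}$ is bounded. With (8), this gives, at $\lambda p$ and for $k\ne j$,
$$
q_{j,k}=o(|q_{j,j}|),\qquad\lambda q_{j,k}=o(q_j),\qquad\lambda q_{j,kl}=o(|q_{j,j}|).
$$
By part (i), $m=O(\lambda)$. Equation (1) now yields $m_j\sim-q_j/q_{j,j}$. Dividing (2) by $q_{j,j}$ yields (7).

Finally, $s_j(x)$ and its first two derivatives in $x_j$ each differ from $e^{x_j}$ by at most $Ce^{x_j}\sum_ks_k\le Ce^{x_j}\sum_ke^{\epsilon x_k}$. Under independence, $q_j$, $-q_{j,j}$, and $q_{j,jj}$ are therefore asymptotic to $\mathbb E[e^{v_j}]\,M_n(\lambda p_j)$ for $n=0,1,2$. The formula for $\kappa_j$ follows. ∎

### A.2 Proof of Proposition 1

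Suppose $L(\lambda p)\to L^*$. Since $\frac d{d\lambda}m(\lambda p)=L(\lambda p)p$,
$$
m(\lambda p)/\lambda\to m^*:=L^*p .
$$
We use the identities
$$
(\log M_0)'=-1/h,\qquad\Gamma(a)\,\mathbb E\,\alpha^{-a}=\int_0^\infty x^{a-1}M_0(x)\,dx\quad(a>0).
$$
If $m^*\ne0$, Lemma 2(i) gives $h(x)\asymp x$ for large $x$. Then $M_0$ lies between multiples of two negative powers of $x$, and $0<r<\infty$. If $m^*=0$, then $h(x)=o(x)$, so $M_0$ decays faster than every power and $r=\infty$. This proves (i).

**Part (ii).** If $r=\infty$, the preceding paragraph forces $m^*=0$ and $h(x)=o(x)$. By (7), $L^*$ is diagonal. Since $L^*p=0$ and every $p_j>0$, we get $L^*=0$.

**Part (iii).** Apply Lemma 1 to $\xi=-\log\alpha$. Let $G_n$ be the distribution of $v$ when types are weighted by $w_n(\xi)$. Assumption 1 gives $\int e^{(1+\epsilon)\|v\|}dG_n\le B$. Pass to a subsequence along which $G_n$ converges weakly to some $G$, which obeys the same bound. This choice involves neither $p$ nor $\Omega$. Under independence, every $G_n$ is the distribution of $v$.

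Let $\phi(z,v)$ be continuous with $|\phi|\le Ce^{\|v\|-bz}$ for some $b>0$. Let $a(t)$ be bounded and measurable, with limit $a^*$ as $t\to\infty$. I claim that
$$
\int_{\mathbb R}w_n(t)\,a(t)\,\mathbb E\,\phi(e^t\alpha,v)\,dt\;\longrightarrow\;a^*\int\!\!\int_0^\infty z^{r-1}\phi(z,v)\,dz\,G(dv). \tag{9}
$$

First take $a\equiv1$ and $n>1/r$. Substituting $u=t-\xi$, the left side equals
$$
\mathbb E\Bigl[w_n(\xi)\int\frac{w_n(\xi+u)}{w_n(\xi)}\,\phi(e^u,v)\,du\Bigr].
$$
By (6), replacing the ratio with $e^{ru}$ changes this expression by at most
$$
CB\int e^{ru}\bigl(e^{|u|/n}-1\bigr)\exp(-be^u)\,du\to0 .
$$
What remains is the integral against $G_n$ of a continuous function bounded by $Ce^{\|v\|}$. The moment bound gives uniform integrability, so it converges to the integral against $G$.

For general $a$, note that $\mathbb E|\phi(e^t\alpha,v)|$ is bounded in $t$, and that (6) gives $\int_{-\infty}^Tw_n\to0$ for each $T$. The contribution of $a-a^*$ from $t\le T$ therefore vanishes. Its contribution from $t>T$ is at most $C\sup_{t>T}|a(t)-a^*|$, by the case already proved applied to $|\phi|$. Letting $T\to\infty$ proves (9).

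Now define the rescaled demand
$$
d^t(x)=q(e^tx)=\mathbb E\,s(v-e^t\alpha x).
$$
At $x=p$, its markups are $m^t=e^{-t}m(e^tp)\to m^*$, and their Jacobian is $L(e^tp)\to L^*$. Each term of (1)–(2) for $d^t$ is a convergent coefficient times an expression $\mathbb E\,\phi(e^t\alpha,v)$ of the kind covered by (9). Multiply these equations by $w_n(t)$, integrate over $t\ge0$, and let $n\to\infty$. The result is (1)–(2) for demand $H$ at $p$, with coefficients $(m^*,L^*)$.

The matrix $-\Delta$ for $H$ is strictly diagonally dominant, as it is for $q$. The solution is therefore unique, and $(m^*,L^*)=(m^H(p),L^H(p))$.

**Part (iv).** Let $x\in\mathbb R^J_{++}$ differ from $p$ only in firm $f$'s prices. For large $t$, the Nash condition says
$$
\sum_{j\in f}(x_j-p_j+m_j^t)\,d_j^t(x)\le\sum_{j\in f}m_j^t\,d_j^t(p).
$$
Averaging by (9) gives the same inequality for $H$ and $m^*$. Hence $p$ is a Nash equilibrium for $H$.

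Take $x_j=Kp_j$ for $j\in f$. Since $s_j(v-zx)\ge s_j(v)e^{-zx_j}$, we have $H_j(x)\ge K^{-r}/C$. For large $K$ this deviation earns at least $K^{1-r}/C$, so $r\ge1$. ∎

### A.3 Proof of Proposition 2

Write $m=m^H$. Homogeneity gives
$$
\sum_lp_lH_{j,l}=-rH_j,\qquad\sum_lp_lH_{j,kl}=-(r+1)H_{j,k}. \tag{10}
$$

**Part (i).** By (1) and (10),
$$
\bigl[-\Delta(p/r-m)\bigr]_j=\frac1r\sum_l(1-\Omega_{jl})\,p_lH_{j,l}.
$$
The right side is zero under monopoly and positive for every $j$ otherwise. Apply $(-\Delta)^{-1}$, which is nonnegative with positive diagonal.

**Part (ii).** Call the firms $f$ and $g$, and suppose all cross-firm entries vanish at $p$. For $j\in f$ and $k\in g$, equation (2) and symmetry give
$$
\sum_{l\in f}m_lH_{j,kl}=\sum_{l\in g}m_lH_{j,kl}=-H_{j,k}.
$$
Multiply the second identity in (10) by $m_jm_k$ and sum over $j\in f$ and $k\in g$. In the terms with $l\in f$, sum first over $j$. In those with $l\in g$, sum first over $k$. The last display then yields
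$$
\sum_{j\in f,\,k\in g}H_{j,k}\bigl[p_jm_k+m_jp_k-(r+1)m_jm_k\bigr]=0 .
$$
By part (i), each bracket exceeds $(r-1)m_jm_k\ge0$. Since $H_{j,k}>0$, this is a contradiction.

**Part (iii).** With bounded tastes, $H$ is real analytic. To see this, fix a positive price vector. Choose $Z$ so that $\sum_k|e^{v_k-zp_k}|\le1/2$ for $z\ge Z$ and all nearby complex $p$. Shrink the neighborhood so that $Z|\operatorname{Im}p_k|\le1$. For $z\le Z$, the logit denominator then has real part at least one. The function $s_j(v-zp)$ is thus holomorphic in $p$ and bounded by $Ce^{-bz}$ for some $b>0$, so its integral is holomorphic. It follows that $m^H$ and $L^H$ are real analytic.

Suppose all cross-firm entries in firm $f$'s rows vanish on a set of positive measure. They then vanish identically, so $f$'s markups do not depend on rival prices. Send those prices to infinity. By dominated convergence, $f$'s pricing equations become those of a monopolist, so $m_j=p_j/r$ for $j\in f$. This contradicts part (i). ∎

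### A.4 Proof of Proposition 3

The proof uses three classical results.

- *Karamata's Tauberian theorem:* condition (A) holds with exponent $r$ if and only if $M_0(\lambda x)/M_0(\lambda)\to x^{-r}$ for every $x>0$ (Feller, 1971, XIII.5).
- *The continuity theorem:* if the Laplace transforms of measures on $[0,\infty)$ converge at every $x>0$ to the finite transform of a measure $\mu$, the measures converge vaguely to $\mu$ (Feller, 1971, XIII.1).
- *Wiener's theorem:* if the Fourier transforms of a family in $L^1(\mathbb R)$ have no common zero, the translates of the family span a dense subspace (Rudin, 1991, Theorem 9.4).

Let $\mu_\lambda$ be the distribution of $\lambda\alpha$ divided by $M_0(\lambda)$. Its Laplace transform is $M_0(\lambda x)/M_0(\lambda)$. Suppose a sequence of these measures converges vaguely and its transforms are bounded at each $x>0$. Then integrals of continuous functions bounded by $Ce^{-bz}$ also converge, because the transform at $b/2$ controls the tails.

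**Part (i).** Under (A), $\mu_\lambda$ converges to $z^{r-1}dz/\Gamma(r)$. Hence $q(\lambda\,\cdot)/M_0(\lambda)$ converges to $H/\Gamma(r)$, together with its first two derivatives, and $L(\lambda p)\to L^H(p)$.

If $h(x)=o(x)$, Lemma 2(ii) shows that $L(\lambda p)\to0$ is equivalent to (B). The condition $h(x)=o(x)$ follows from (B). By Appendix A.2, it also follows from convergence on one ray when $r=\infty$, in which case the limit is zero. This proves the remaining claims.

**Part (ii).** By part (i) and Proposition 1, we may assume $0<r<\infty$. Appendix A.2 then gives constants with $0<a_1\le x/h(x)\le a_2$ for large $x$. For each $x>0$, the transform of $\mu_\lambda$ eventually lies between $x^{-a_1}$ and $x^{-a_2}$.

Every sequence $\lambda_n\to\infty$ therefore has a subsequence along which $\mu_{\lambda_n}$ converges vaguely to a measure $\mu$ obeying the same bounds. In particular, $\mu$ has infinite mass and no atom at zero, and its transform equals one at $x=1$. By Karamata's theorem, it suffices to show that this transform is $x^{-r}$.

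*Step 1: reduction to two products.* Put $d_j(p)=\int s_j(\delta-zp)\,\mu(dz)$. Along the subsequence, $m(\lambda_np)/\lambda_n\to m^d(p)$. Proposition 1(iii) gives $m^d=m^H$ on a set of positive measure. Both functions are analytic by the argument in Appendix A.3, so they agree everywhere.

Send $p_l\to\infty$ for all $l\ge3$. For $j\le2$, dominated convergence gives $p_ld_{j,l}\to0$ and $p_lH_{j,l}\to0$. Since $0<m_l\le p_l/r$, these products drop out of the first two pricing equations. Thus $m^d=m^H$ also holds in the market containing only products 1 and 2, and we may take $J=2$.

*Step 2: $d_1$ is homogeneous of degree $-r$.* If the products have the same owner, then $m^d=p/r$, and (1) is Euler's equation for $d_1$.

Otherwise, equality of markups gives $\partial_1\log d_1=\partial_1\log H_1$, so $d_1/H_1$ depends only on $p_2$. As $p_1\downarrow0$, both $d_1$ and $H_1$ diverge, because the measures have infinite mass. Changing $p_2$ to $p_2'$ changes each by a bounded amount, since $s_1$ changes by at most $Ce^{-z\min\{p_2,p_2'\}}$. The ratio is therefore constant, and $d_1$ inherits the homogeneity of $H_1$.

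*Step 3: homogeneity of $d_1$ implies homogeneity of $\mu$.* For $K>0$, let $\mu'$ be $K^r$ times the image of $\mu$ under $z\mapsto Kz$. By Step 2, $\mu$ and $\mu'$ generate the same function $d_1$. Each gives $(0,z]$ mass at most $Cd_1(1/z,1/z)\le Cz^r$.

Let $\nu$ be the image of $z^{-r}(\mu-\mu')(dz)$ under $u=\log z$. Its total variation on unit intervals is uniformly bounded. It annihilates every translate of
$$
k_\tau(u)=e^{ru}s_1(\delta_1-e^u,\;\delta_2-\tau e^u),\qquad\tau>0,
$$
and $k_\tau(u)\le Ce^{-r|u|}$. For any continuous, compactly supported $\varphi$, the bounded continuous function $\varphi*\nu$ annihilates the same translates.

Step 4 shows that the Fourier transforms of the $k_\tau$ have no common zero. Wiener's theorem then gives $\varphi*\nu=0$ for every such $\varphi$, so $\mu=\mu'$. Evaluating both Laplace transforms at one shows that the transform of $\mu$ at $K$ is $K^{-r}$, as required.

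*Step 4: there is no common zero.* Suppose that, for some $\zeta$ with real part $r$,
$$
\int_0^\infty z^{\zeta-1}s_1(\delta_1-z,\;\delta_2-\tau z)\,dz=0\qquad\text{for all }\tau>0 .
$$
For $y\ge0$, let $c_n(y)$ be the $n$th Taylor coefficient at $x=0$ of $(1+y+e^{\delta_2-x})^{-1}$. This function has modulus at most one on the strip $|\operatorname{Im}x|\le1$. Thus $|c_n(y)|\le1$, and each derivative is bounded on the real line, uniformly in $y$. We may therefore differentiate $n$ times in $\tau$ and let $\tau\downarrow0$, obtaining
$$
\int_0^\infty z^{\zeta+n-1}e^{-z}\,c_n(e^{\delta_1-z})\,dz=0. \tag{11}
$$

At $y=0$, the Taylor series has radius of convergence $\rho=|\delta_2+i\pi|$. Cauchy's estimate on $|x|=3\rho/4$ gives
$$
|c_n(y)-c_n(0)|\le Cy\,(3\rho/4)^{-n}
$$
for all $n$ and all $y$ below some $y_0>0$. Choose $z_0\ge1$ with $e^{\delta_1-z_0}\le y_0$. Subtract (11) from the same integral with $c_n(0)$ in place of $c_n(e^{\delta_1-z})$, and split at $z_0$. For $n\ge1$,
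$$
|c_n(0)|\,|\Gamma(\zeta+n)|\le2z_0^{\,r+n}+C\,(3\rho/4)^{-n}\,2^{-n}\,\Gamma(r+n).
$$
Since $|\Gamma(\zeta+n)|\sim\Gamma(r+n)$, we obtain $\limsup_n|c_n(0)|^{1/n}\le2/(3\rho)$. The Cauchy–Hadamard formula says that this limit superior equals $1/\rho$, a contradiction. ∎

### A.5 Proof of Proposition 4

Put $\xi=\log\sum_ke^{v_k}$, $y_j=e^{v_j-\xi}$, and $\theta=(\alpha,y)\in\Theta$. The variables $\xi$ and $\max_jv_j$ differ by at most $\log J$, so the same exponential moments are finite for both. With $U=(1+e^{t-\xi})^{-1}$ and $W=\sum_ky_ke^{-\alpha p_k}$,
$$
s_j(v-\alpha p-t\mathbf 1)=U\,g_j(p;U,\theta),\qquad g_j=\frac{y_je^{-\alpha p_j}}{1-U+UW}.
$$
The function $g$ and its price derivatives are continuous on $\mathbb R^J\times[0,1]\times\Theta$. Let $Q(t)=\mathbb E\,U$ and $d^t=q^t/Q(t)$. This rescaling leaves markups unchanged.

**Step 1: a beta identity.** Let $\beta_\sigma$ be the $\mathrm{Beta}(\sigma,1-\sigma)$ distribution, read as a point mass at $\sigma$ when $\sigma\in\{0,1\}$. For $0<\gamma<1$, it is the law of $(1+e^u)^{-1}$ when $u$ has density proportional to $e^{\gamma u}/(1+e^u)$. Shifting $u$ by $\log W$ gives
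$$
\int\frac{e^{\gamma u}}{e^u+W}\,du=W^{-\sigma}\int\frac{e^{\gamma u}}{e^u+1}\,du,
\qquad\text{that is,}\qquad
\int\frac{\beta_\sigma(dU)}{1-U+UW}=W^{-\sigma}. \tag{12}
$$
The second identity also holds at both endpoints. Hence $N=\int g\,d(\beta_\sigma\otimes G)$.

**Step 2: averaging.** If $\gamma<1$, take $w_n$ from Lemma 1, whose index is then $\gamma$. If $\gamma=1$, take $w_n(t)=e^{(1-1/n)t}/\mathbb E\,e^{(1-1/n)\xi}$.

Let $P_n$ be the probability measure on pairs $(t,\text{type})$ with density $w_n(t)U/Z_n$ relative to Lebesgue measure times the type distribution. Here $Z_n=\int w_nQ\,dt$, which is finite for large $n$. Given the type, $u=t-\xi$ has density proportional to
$$
f_n(u)=\frac{w_n(\xi+u)}{w_n(\xi)}\,\frac1{1+e^u},\qquad\text{and}\qquad Z_n=\mathbb E\Bigl[w_n(\xi)\int f_n\Bigr].
$$
I claim that $P_n(t\le T)\to0$ for each $T$, and that the conditional law of $U$ converges weakly to $\beta_\sigma$, uniformly over types. Note that $P_n(t\le T)\le Z_n^{-1}\int_{-\infty}^Tw_n$.

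- If $0<\gamma<1$, then (6) gives $f_n\to e^{\gamma u}/(1+e^u)$ in $L^1$, uniformly in $\xi$. Thus $Z_n$ has a positive limit, while $\int_{-\infty}^Tw_n\to0$.
- If $\gamma=0$, then $\int f_n\ge\frac12\int_{-\infty}^0e^{u/n}du=n/2$. For $n\ge2$, $\int(1-U)f_n\,du\le\int e^{|u|/2}U(1-U)\,du<\infty$. Hence $U\to1$ in conditional mean, uniformly over types. Also $Z_n\ge n/2$, while $\int_{-\infty}^Tw_n\le e^{T/n}$.
- If $\gamma=1$, then $U$ is exactly $\mathrm{Beta}(1/n,1-1/n)$ given the type, and $Z_n=\pi/\sin(\pi/n)\to\infty$. The integral $\int_{-\infty}^Tw_n$ stays bounded, because $\mathbb E\,e^{(1-1/n)\xi}\ge\mathbb E\min\{1,e^\xi\}>0$.

This proves the claim. By compactness of $\Theta$, the law of $\theta$ under $P_n$ converges along a subsequence to some $G$. By the claim, the law of $(U,\theta)$ then converges to $\beta_\sigma\otimes G$. Therefore, at every $p$,
$$
\int d^t(p)\,P_n(dt)=\int g(p;U,\theta)\,dP_n\longrightarrow N(p), \tag{13}
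$$
and the same holds for first and second price derivatives.

**Step 3: the pricing equations.** Evaluate the left sides of (1)–(2) for $d^t$ at $p^*$, with coefficients $(m^*,L^*)$. They are bounded in $t$. They tend to zero as $t\to\infty$, because the equations hold exactly along the path and $g$ and its derivatives are uniformly continuous near $p^*$. Average them under $P_n$. Since $P_n(t\le T)\to0$, (13) shows that $N$ satisfies (1)–(2) at $p^*$ with coefficients $(m^*,L^*)$.

It remains to show that $\Delta$ for $N$ is nonsingular. The sum $\sum_jg_j$ is at least $\min\{1,W\}$, which is bounded away from zero near $p^*$. The assumption on conditional shares thus gives $\liminf_td_j^t(p^*)>0$, and so $N_j(p^*)>0$.

Moreover, $m^*\ge0$ and $N_{j,k}\ge0$ for $k\ne j$. By (1), the matrix $-\Delta\operatorname{diag}(m^*)$ has nonpositive off-diagonal entries and positive row sums $N_j(p^*)$. It is strictly diagonally dominant, so $\Delta$ is nonsingular. Hence $(m^*,L^*)=(m^N(p^*),L^N(p^*))$. ∎

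### A.6 Proof of Corollary 2

If $\sigma=0$, then $N_j=\int y_je^{-\alpha p_j}\,dG$ depends only on $p_j$. Thus $m_j=-N_j/N_{j,j}$ under any ownership, and $L^*$ is diagonal. Its $j$th entry is the squared coefficient of variation of $\alpha$ under the weights $y_je^{-\alpha p_j^*}\,dG$. This proves (i).

In (ii), $\theta$ is nonrandom, so $G$ is degenerate and $N_{j,l}=-\alpha N_j(\mathbf 1\{j=l\}-\sigma z_l)$ with $z_l=y_le^{-\alpha p_l}/W$. Equation (1) gives $m_j=1/[\alpha(1-\sigma S_f)]$. Differentiating with $\partial_kS_f=-\alpha z_k(\Omega_{jk}-S_f)$ gives (5). Its cross-firm entries vanish exactly when $\sigma=0$. ∎
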